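\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\Rad}{\hat{\mathcal{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\blog}{\operatorname{\overline{log}}}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\aconv}{aconv}
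\allowdisplaybreaks

\title{On the Exact Role of Depth in the Sample Complexity of\\ Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm constraints are a standard way to explain why large neural networks generalize. For polynomial neural networks (PNNs), which use the activation $x^k$, they give upper bounds on sample complexity, but the true cost of depth has remained unknown. In this paper, we determine it for deep PNNs with $\ell_1$-bounded rows in any fixed input dimension $n\ge3$. We find the fat-shattering dimension and the minimax excess squared loss up to factors that depend only on $n$. For fixed $k$, the number of points that $d$ layers can shatter with margin $\gamma$ grows like $d^{n-1}$, times an explicit logarithmic factor, and then saturates at $\gamma^{-1}\log^{n-3/2}(1/\gamma)$. The best depth-independent learning rate from $m$ samples is $m^{-2/3}\log^{(2n-3)/3}m$.
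\end{abstract}

\section{Introduction}
A neural network can have many more parameters than training examples and still predict well. A common explanation is that the size of the weights, and not their number, limits what the network can fit. Polynomial neural networks (PNNs) are a demanding test of this explanation. With the activation $\sigma(x)=x^k$, a network of depth $d$ computes a polynomial of degree $D=k^{d-1}$. Both its Lipschitz constant and the dimension of the space in which it lies can therefore be exponential in $d$.

Pan and Zhang~\cite{pan} adapted the analysis of~\cite{golowich} to PNNs. They identified norm constraints that keep every layer bounded, and gave two upper bounds on the Rademacher complexity: one of order $\sqrt{d/m}$, and a depth-independent one of order roughly $m^{-1/4}$. Both are multiplied by the product of the layer norms. No lower bound is given, which leaves two questions. Once the scale of the output is fixed, does a deeper PNN really need more samples? And what is the best bound that holds at all depths?

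In this paper, we answer both questions for networks with $\ell_1$-bounded rows, the case singled out in the supplement of~\cite{pan}. Let the inputs have dimension $n\geq3$, and put
\[
r=n-1,\qquad L=\log_2D=(d-1)\log_2k,\qquad \blog z=\max\{1,\log z\}.
\]
Our main result, Theorem~\ref{thm:fat}, states that for every margin $1/D\le\gamma\le1$, measured relative to the output scale, the fat-shattering dimension has the order of
\begin{equation}\label{eq:psi}
\Psi_L(\gamma)=
\begin{cases}
L^r\,\blog^{\,r}\!\big(1/(\gamma L^r)\big), & L^r\le 1/\gamma,\\[3pt]
\gamma^{-1}\,\blog^{\,r-1/2}\!\big(\min\{1/\gamma,\ \gamma L^r\}\big), & L^r\ge 1/\gamma .
\end{cases}
\end{equation}
The constants depend only on $n$, and the condition $\gamma\ge1/D$ only asks for depth logarithmic in $1/\gamma$. So depth does cost samples, but the cost is polynomial, with exponent $n-1$, and it stops growing when $L$ is roughly $\gamma^{-1/r}$. The reason is that each additional layer lets the network resolve a few more geometric scales near a vertex of the input cube, independently in each of $r$ directions. Theorem~\ref{thm:risk} gives the corresponding minimax rate for the squared loss, and Corollary~\ref{cor:free} gives the optimal depth-independent bounds. We also compute the Rademacher complexity up to universal constants (Theorem~\ref{thm:rad}), and find that in fixed dimension it does not detect this effect of depth at all.

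\section{Preliminaries}
Bold letters denote vectors, $[G]=\{1,\dots,G\}$, and inequalities between vectors are coordinatewise. The set $\aconv(S)$ consists of the finite linear combinations of elements of $S$ whose coefficients have absolute sum at most $1$. Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $n$. Throughout, $n\ge3$ and $k,d\ge2$ are integers.

Let $\|W\|_{1,\infty}$ be the largest $\ell_1$ norm of a row of $W$. We study the real-valued networks
\[
\cH_d=\big\{\vect{x}\mapsto W_d\,\sigma(W_{d-1}\cdots\sigma(W_1\vect{x})) :\ \|W_j\|_{1,\infty}\le1\text{ for all }j\big\},\qquad \vect{x}\in[-1,1]^n,
\]
with arbitrary finite widths. This normalization loses nothing. By homogeneity, the constraints $\|\vect{x}\|_\infty\le B$ and $\|W_j\|_{1,\infty}\le M(j)$ give exactly the functions $\Lambda h(\vect{x}/B)$ with $h\in\cH_d$, where $\Lambda=B^D\prod_jM(j)^{k^{d-j}}$. The largest norms allowed in~\cite{pan} are $M(1)=1/(2B)$ and $M(j)=2^{k-1}$ for $j\ge2$. They give $\Lambda=1/2$ at every depth.

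A class $\cF$ \emph{shatters} $\vect{x}_1,\dots,\vect{x}_N$ \emph{with margin} $\gamma$ if there are numbers $b_i$ such that, for every $\xi\in\{\pm1\}^N$, some $f_\xi\in\cF$ satisfies $\xi_i(f_\xi(\vect{x}_i)-b_i)\ge\gamma$ for all $i$. The largest such $N$ is the fat-shattering dimension $\fat_\gamma(\cF)$, which governs the sample complexity of learning with margin $\gamma$~\cite{anthony}. If $\cF$ is convex and symmetric, we can take $b_i=0$ by passing to $(f_\xi-f_{-\xi})/2$. Convexity then shows that $\cF$ interpolates every vector of $[-\gamma,\gamma]^N$. This applies to $\cH_d$, since two networks can be placed side by side.

The minimax excess risk is
\[
\fM_m(\cF)=\inf_{\hat f}\ \sup_P\ \Big\{\E\,(\hat f(\vect{x})-y)^2-\inf_{f\in\cF}\E\,(f(\vect{x})-y)^2\Big\},
\]
where $(\vect{x},y)\sim P$, the law $P$ is supported on $[-1,1]^n\times[-1,1]$, and $\hat f$ is any predictor computed from $m$ independent samples. The empirical Rademacher complexity is $\Rad_m(\cF)=\E\sup_{f\in\cF}\frac1m\sum_i\xi_if(\vect{x}_i)$, with independent uniform signs $\xi_i$.

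We will compare $\cH_d$ with the hull of the anchored boxes of a grid,
\[
\cA_G=\aconv\big\{\vect{s}\mapsto\one[\vect{s}\le\vect{t}]:\ \vect{t}\in[G]^r\big\},\qquad \vect{s}\in[G]^r .
\]
For $u:[G]\to\R$, let $\|u\|_V=|u(G)|+\sum_{s<G}|u(s)-u(s+1)|\le2\|u\|_1$. This is the absolute sum of the coefficients of $u$ in the basis of steps $\one[\,\cdot\le t]$. Hence $\prod_iu_i(s_i)$ belongs to $\big(\prod_i\|u_i\|_V\big)\cA_G$.

Finally, we use Eq.~\eqref{eq:psi} for all $\gamma>0$ and $L\ge1$. The function $\Psi_L(\gamma)$ equals $\min\{L^r,1/\gamma\}$ times the product of both logarithmic factors, and $\blog(tz)\le(1+\log t)\blog z$ for $t\ge1$. Therefore changing $L$ or $\gamma$ by a bounded factor changes $\Psi_L(\gamma)$ by a bounded factor, and for $t\geq1$,
\begin{equation}\label{eq:reg}
\Psi_L(\gamma/t)\le t(1+\log t)^{2r}\Psi_L(\gamma),\qquad
\Psi_L(t\gamma)\le \frac{(1+\log t)^{r}}{t}\Psi_L(\gamma),
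\end{equation}
where the second inequality assumes $\gamma\ge L^{-r}$.

\section{Related Works}
For mixed norms $\|W_j\|_{q,p}\le M(j)$ with $1/p+1/q=1$, the bound stated in~\cite[Corollary 4.10]{pan} is, up to logarithms,
\begin{equation}\label{eq:pan}
B\prod_{j=1}^dM(j)\cdot\min\Big\{m^{-1/4},\ \sqrt{d/m}\Big\}.
\end{equation}
At the largest norms allowed there, the prefactor equals $2^{(k-1)(d-1)-1}$, although the outputs stay in $[-1/2,1/2]$. For Euclidean inputs and spectral norms, Vardi, Shamir and Srebro~\cite{vardi} bound the Rademacher complexity by the output scale times $m^{-1/2}$ at every depth. For product architectures of degree $D$ with $\ell_1$-type constraints, Zhu et al.~\cite{zhu} obtain $O(\sqrt{D\log n/m})$ by expanding into monomials, an expansion that we also use. Bounds of this kind control $\fat_\gamma$ only by a multiple of $\gamma^{-2}$. Counting dimensions, as in the algebraic study of PNNs~\cite{kileel}, gives $\fat_\gamma\le\binom{D+r}{r}$, which is exponential in $d$. Nakhleh and Nowak~\cite{nakhleh} study $\ell_1$-bounded deep networks with ReLU-like, rectified power and sigmoidal activations. Their entropy lower bounds are inherited from shallow networks. We know of no earlier result that determines how the capacity of $\cH_d$ grows with depth.

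Our proofs draw on two other subjects. Gao, Li and Wellner~\cite{gao} bound the entropy of Laplace transforms in one variable, and this is the closest precursor of our upper bound. Hulls of anchored boxes in the continuous cube are the classes of bounded Hardy--Krause variation. Their entropy is at most $C\eps^{-1}\log^{r-1/2}(1/\eps)$~\cite{blei}, and least squares over them has risk $O(m^{-2/3}\log^{(2r-1)/3}m)$ on lattice designs~\cite{fang}. Nikolov~\cite{nikolov} proved an upper bound with the same exponent $r-1/2$ for the discrepancy of boxes. Matching lower bounds were recently obtained for this discrepancy problem~\cite{wei,wengiel,lei}, and the related small ball problem for the Brownian sheet was solved in~\cite{bilyk}. We need a shattering form of these results.

\begin{theorem}[cf.~\cite{wei,wengiel,lei,bilyk}]\label{thm:box}
For $r\ge2$ and every $N\ge1$, the class $\cA_N$ shatters some $N$ points with margin $\gamma_N=c\,\blog^{\,r-1/2}(N)/N$.
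\end{theorem}

We claim no novelty for Theorem~\ref{thm:box}. As we need this particular form, the supplement proves it, using the following theorem of Mendelson and Vershynin.

\begin{theorem}[\cite{mendelson}]\label{thm:mv}
Let $\cF$ consist of functions bounded by $1$, let $\mu$ be a probability measure, and let $0<\eps<1$. Every $\eps$-separated subset of $\cF$ in $L_2(\mu)$ has at most $(2/\eps)^{C\fat_{c\eps}(\cF)}$ elements, where $c,C$ are universal.
\end{theorem}

The contribution of this paper is to show that a PNN of depth $d$ behaves like a smoothed version of $\cA_G$ with $G\asymp L$, and to determine its capacity jointly in the depth and the margin.

\section{Sharp Sample Complexity for Polynomial Neural Networks}
We first treat a given depth, and then take the worst case over all depths.

\subsection{Depth-Dependent Sample Complexity}
Lemmas~\ref{lem:sandwich}--\ref{lem:fine} construct shattered sets, and Lemmas~\ref{lem:local}--\ref{lem:taylor} prepare the matching upper bound. The first step replaces networks by the exponential sums
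\[
\cE=\aconv\big\{\vect{y}\mapsto e^{-\vect{a}^\top\vect{y}}:\ \vect{a}\in[0,D/r]^r\big\},\qquad\vect{y}\in[0,1]^r .
\]

\begin{lemma}\label{lem:sandwich}
We have
\[
\aconv\{(\vect{w}^\top\vect{x})^D:\|\vect{w}\|_1\le1\}\ \subseteq\ \cH_d\ \subseteq\ \aconv\{\vect{x}^\alpha:|\alpha|=D\}.
\]
Moreover, $\fat_\gamma(\cH_d)\ge\fat_{2\gamma}(\cE)$ whenever $\gamma\ge1/D$.
\end{lemma}
\begin{proof}
A chain of $d-1$ neurons computes $(\vect{w}^\top\vect{x})^D$, and the output layer can combine parallel chains. This gives the first inclusion. The absolute sum of the coefficients of a polynomial is submultiplicative. By induction, every neuron is therefore a homogeneous polynomial for which this sum is at most $1$, which gives the second inclusion.

Put $\vect{x}=(1,1-y_1,\dots,1-y_r)$ and $\vect{w}=(1-\sum_ia_i/D,\ a_1/D,\dots,a_r/D)$. Then $\|\vect{w}\|_1=1$ and $(\vect{w}^\top\vect{x})^D=(1-\theta/D)^D$, where $\theta=\vect{a}^\top\vect{y}\in[0,D]$. Since $e^\theta(1-\theta/D)^D\ge(1-\theta^2/D^2)^D\ge1-\theta^2/D$,
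\[
0\le e^{-\theta}-(1-\theta/D)^D\le\theta^2e^{-\theta}/D\le1/D .
\]
So each member of $\cE$ is uniformly within $1/D\le\gamma$ of a network.
\end{proof}

\begin{lemma}\label{lem:grid}
If $100^G\le D/r$, then $\fat_\gamma(\cE)\ge\fat_{2^r\gamma}(\cA_G)$ for all $\gamma>0$.
\end{lemma}
\begin{proof}
For $s,t\in[G]$, let $y_s=100^{s-G}$ and $a_t=100^{G-t-1/2}$. The inequalities $1-e^{-\theta}\le\theta$ and $e^{-\theta}\le1/\theta$ give
\[
\sum_{s}\big|e^{-a_ty_s}-\one[s\le t]\big|\le\sum_s100^{-|s-t-1/2|}<\tfrac14 .
\]
Let $T$ be the linear map that sends the step $\one[\,\cdot\le t]$ to the sequence $(e^{-a_ty_s})_s$. In the operator norm of $\|\cdot\|_V$ we get $\|T-I\|\le1/2$, so $\|T^{-1}\|\le2$. Thus each step equals, on the points $y_s$, a combination of exponentials whose coefficients have absolute sum at most $2$. Multiplying over the coordinates shows that the restriction of $2^r\cE$ to $\{y_1,\dots,y_G\}^r$ contains $\cA_G$.
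\end{proof}

\begin{lemma}\label{lem:tile}
If $G^{-r}\le\gamma\le1$, then $\fat_\gamma(\cA_G)\ge c\,\Psi_G(\gamma)$.
\end{lemma}
\begin{proof}
Suppose $JN\le G$. Then $[G]^r$ contains $J^r$ disjoint translates of $[N]^r$, and we place the set from Theorem~\ref{thm:box} in each of them. A translated anchored box is a signed sum of at most $2^r$ anchored boxes, and it vanishes on the other translates. Adding one function for each translate, we shatter $J^rN$ points with margin $\gamma_N/(2J)^r$.

Now let $u=\min\{1/\gamma,\gamma G^r\}\ge 1$, $N=\lfloor u^{1/r}\rfloor$ and $J=\lfloor\frac12(\gamma_N/\gamma)^{1/r}\rfloor$. As $\gamma_N\le1$, we have $JN\le G$. If $J\ge1$, the margin is at least $\gamma$, and
\[
J^rN\ge4^{-r}N\gamma_N/\gamma\ge c\,\gamma^{-1}\blog^{\,r-1/2}u .
\]
If $J=0$, then $\gamma>2^{-r}\gamma_N\ge c\gamma^{1/r}$. In this case $\gamma$ is bounded below, and one shattered point is enough.
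\end{proof}

Lemma~\ref{lem:grid} places one point at each scale on each axis. When the margin is smaller than $G^{-r}$, we can place several.

\begin{lemma}\label{lem:fine}
Let $A=128e$ and $\lambda=20A$. If $G,v\ge1$ are integers with $3v\lambda^G\le D/r$, then $\cE$ shatters $(Gv)^r$ points with margin $(2GvA^v)^{-r}$.
\end{lemma}
\begin{proof}
For $j\in[v]$, let $z_j=\frac14+\frac j{4v}$ and
\[
P_j(z)=\Big(\frac{z(1-z)}{z_j(1-z_j)}\Big)^v\ \prod_{i\ne j}\frac{z-z_i}{z_j-z_i}.
\]
The coefficients of the Lagrange factor have absolute sum at most
\[
\frac{(6v)^{v-1}}{(j-1)!\,(v-j)!}\le\frac{(12v)^{v-1}}{(v-1)!}\le(12e)^v,
\]
and $z_j(1-z_j)\ge3/16$. So $P_j$ has degree less than $3v$, its coefficients have absolute sum at most $A^v$, and $|P_j(z)|\le(Az(1-z))^v$ on $[0,1]$.

For $s\in[G]$, define the points $y_{s,j}=\lambda^{-s}\log(1/z_j)\in[0,1]$ and the functions $\psi_{s,j}(y)=P_j(e^{-\lambda^sy})$. Within one scale, $\psi_{s,j}(y_{s,j'})=\one[j=j']$. Between scales we use $\log(1/z_j)\in[1/2,2]$ and $e^{-\theta}(1-e^{-\theta})\le\min\{\theta,1/\theta\}$ to get
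\[
|\psi_{s,j}(y_{s',j'})|\le\big(2A\lambda^{-|s-s'|}\big)^v\le10^{-v|s-s'|}\qquad(s\ne s').
\]
The evaluation matrix thus differs from the identity by a matrix with absolute row sums at most $2v/(10^v-1)<1/2$. Its inverse has norm at most $2$ on $\ell_\infty$, and the inverse of its $r$-th Kronecker power has norm at most $2^r$.

Consequently, any signs on the product grid are interpolated by a combination of the $(Gv)^r$ functions $\vect{y}\mapsto\prod_i\psi_{s_i,j_i}(y_i)$ with coefficients bounded by $2^r$. Each of these functions lies in $A^{vr}\cE$, because its frequencies are at most $3v\lambda^G$.
\end{proof}

For the upper bound we need a measure of size that charges linear pieces by their dimension. Let $\fC(\cF,\eps)$ be the supremum, over probability measures $\mu$, of the least value of $\dim V+\log|\cN|$, where $V$ is a linear space, $\cN$ is a finite set, and every $f\in\cF$ is within $L_2(\mu)$-distance $\eps$ of $V+\cN$. Directly from the definition,
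\begin{equation}\label{eq:sub}
\fC(\cF+\cF',\eps+\eps')\le\fC(\cF,\eps)+\fC(\cF',\eps').
\end{equation}
Also, $\fC$ does not increase if we multiply the class by a fixed function bounded by $1$ or compose it with a fixed map on the inputs. It is zero if the class is bounded by $\eps$.

\begin{lemma}\label{lem:local}
Let $R\ge\eps$. If $S\subseteq\cF$ is $\eps$-separated and lies in a ball of radius $R$ in some $L_2(\mu)$, then $\log|S|\le\fC(\cF,\eps/4)\log(11R/\eps)$. If $\cF$ is convex and symmetric, then $\fat_\gamma(\cF)\le20\,\fC(\cF,\gamma/4)$.
\end{lemma}
\begin{proof}
Approximate each element of $S$ within $\eps/4$ by a point of $V+\cN$. Among the elements that use a given point of $\cN$, the components in $V$ are $\eps/2$-separated and have diameter at most $2R+\eps/2$. By comparing volumes, there are at most $(11R/\eps)^{\dim V}$ of them. This proves the first claim.

For the second, let $\mu$ be uniform on $N$ shattered points. By Hoeffding's inequality and greedy selection, $\{\pm\gamma\}^N$ contains at least $e^{N/8}$ vectors that pairwise differ in at least $N/4$ coordinates. Apply the first claim with $R=\eps=\gamma$.
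\end{proof}

The next lemma combines the dyadic decomposition of boxes from discrepancy theory~\cite{matousek} with Maurey's sampling argument. To get the right logarithm near $\eps=G^{-r}$, we use only the finest dyadic levels.

\begin{lemma}\label{lem:gridupper}
For all $\eps>0$ we have $\fC(\cA_G,\eps)\le G^r$. For $\eps\ge G^{-r}$ we have $\fC(\cA_G,\eps)\le C\,\Psi_G(\eps)$.
\end{lemma}
\begin{proof}
The first bound is the dimension of the space of all functions on the grid. For the second, we may assume $\eps<1$. We first show that for $\Delta\ge1$ and $u=\blog(G^r/\Delta)$,
\begin{equation}\label{eq:delta}
\fC\big(\cA_G,\ Cu^{r-1/2}/\Delta\big)\le C\Delta .
\end{equation}
This is trivial unless $u\le\Delta\le G^r$. Fix $\mu$, and let $b=2^\ell$ be the least power of two with $b\ge\min\{G,G^r/\Delta\}$, so that $\ell+1\le Cu$.

Let $V_1$ be spanned by the products of a step $\one[s_i\le jb]$, where $i<r$ and $0<jb<G$, with an arbitrary function of the other coordinates. Either $b\ge G$ and $V_1=\{0\}$, or $\dim V_1\le rG^r/b\le r\Delta$. Given $\vect{t}$, let $t_i'\ge0$ be the largest multiple of $b$ smaller than $t_i$. Modulo $V_1$, the function $\one[\vect{s}\le\vect{t}]$ equals the indicator of
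\[
Q_{\vect{t}}=\prod_{i<r}(t_i',t_i]\times[1,t_r].
\]

A \emph{column} is a product of $r-1$ dyadic intervals $(j2^h,(j+1)2^h]$, each with $0\le h\le\ell$, and the whole last axis. A \emph{prefix} of a column is its intersection with a set $\{s_r\le t\}$. Each grid point lies in $H=(\ell+1)^{r-1}$ columns, and $Q_{\vect{t}}$ is a disjoint union of at most $H$ prefixes. For each column $K$ and each integer $1\le j\le\mu(K)\Delta/H$, select the shortest prefix of $K$ with measure at least $jH/\Delta$. The indicators of the selected prefixes span a space $V_2$ of dimension at most $\sum_K\mu(K)\Delta/H=\Delta$. Every prefix contains a selected or empty prefix from which it differs by measure less than $H/\Delta$. Hence, modulo $V_1+V_2$, the function $\one[\vect{s}\le\vect{t}]$ equals an indicator $\rho_{\vect{t}}$ with $\|\rho_{\vect{t}}\|_{L_2(\mu)}^2\le H^2/\Delta$.

Any element of $\aconv\{\rho_{\vect{t}}\}$ is the mean of a random element of $\{0\}\cup\{\pm\rho_{\vect{t}}\}$. Averaging $J=\lceil\Delta/u\rceil$ independent copies shows that some average of $J$ such elements is within $H/\sqrt{\Delta J}\le Cu^{r-1/2}/\Delta$ of it. The logarithm of the number of these averages is at most
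\[
\log\binom{2G^r+J}{J}\le\frac{2\Delta}{u}\log\frac{3euG^r}{\Delta}\le C\Delta .
\]
This proves Eq.~\eqref{eq:delta}. Taking $\Delta=C\eps^{-1}\blog^{\,r-1/2}(\eps G^r)\ge1/\eps$ yields
\begin{equation}\label{eq:half}
\fC(\cA_G,\eps)\le C\eps^{-1}\blog^{\,r-1/2}(\eps G^r).
\end{equation}

It remains to prove the same bound with $1/\eps$ in place of $\eps G^r$. On axis $i$, for each integer $1\le j\le4r/\eps^2$, mark the least $t$ with $\mu(s_i\le t)\ge j\eps^2/(4r)$. Rounding every $t_i$ down to a mark or to $0$ changes an anchored box by measure at most $\eps^2/4$. The rounded boxes are empty or are preimages, under one fixed map, of anchored boxes in $[G']^r$ with $G'=\lfloor4r/\eps^2\rfloor+1$. So $\fC(\cA_G,\eps)\le\fC(\cA_{G'},\eps/2)$, and Eq.~\eqref{eq:half} for $G'$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $G=\lceil L\rceil+1$. There are maps $s:[0,1]\to[G]$ and $\tau:[0,1]\to[-1,1]$ such that, for every integer $0\le a\le D$,
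\[
z^a=\sum_{v=0}^Du_{a,v}(s(z))\,\tau(z)^v\qquad\text{with}\qquad\|u_{a,v}\|_V\le C2^{-v}.
\]
\end{lemma}
\begin{proof}
For $s<G$, let cell $s$ be $\{z:2^{-s}<1-z\le2^{1-s}\}$, with center $z_s=1-\frac32 2^{-s}$ and radius $h_s=2^{-s-1}$. Let cell $G$ be the rest of $[0,1]$, with $z_G=1$ and $h_G=2^{1-G}\le1/D$. On cell $s$, put $s(z)=s$ and $\tau(z)=(z-z_s)/h_s$. Let $u_{a,v}(s)$ be the coefficient of $\tau^v$ in $(z_s+h_s\tau)^a$.

The sequence $u_{a,0}(s)=z_s^a$ is monotone with values in $[0,1]$, so $\|u_{a,0}\|_V\le2$. Now let $v\ge1$ and $s<G$. On the complex disc $|\zeta-z_s|\le2h_s$ we have $|\zeta|\le1-h_s$. Hence $|\zeta^a|\le e^{-ah_s}$ and $|\zeta^a-z_s^a|\le2ah_s$ there. Cauchy's estimate gives
\[
|u_{a,v}(s)|\le2^{-v}\min\{2ah_s,\ e^{-ah_s}\}.
\]
Since $h_s$ is geometric, these minima have a bounded sum over $s$, uniformly in $a$. Also $|u_{a,v}(G)|=\binom avh_G^v\le1/v!\le2^{1-v}$. Thus $\|u_{a,v}\|_V\le2\|u_{a,v}\|_1\le C2^{-v}$.
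\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:fat}
Let $n\ge3$ and $k,d\ge2$. For all $1/D\le\gamma\le1$,
\[
c\,\Psi_L(\gamma)\ \le\ \fat_\gamma(\cH_d)\ \le\ C\,\Psi_L(\gamma),
\]
where $c,C$ depend only on $n$. The upper bound holds for all $0<\gamma\le1$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} The functions $\pm x_1^D$ shatter one point with margin $1$. This settles the cases in which $D$ or $1/\gamma$ is bounded, so assume both are large. Let $G=\lfloor\log D/(2\log\lambda)\rfloor$. Then $G\asymp L$ and $100^G\le\lambda^G\le\sqrt D\le D/r$. By Lemmas~\ref{lem:sandwich}--\ref{lem:tile} and the monotonicity of $\fat_\gamma$ in $\gamma$,
\begin{equation}\label{eq:coarse}
\fat_\gamma(\cH_d)\ge\fat_{2^{r+1}\gamma}(\cA_G)\ge c\,\Psi_G\big(\max\{2^{r+1}\gamma,\ G^{-r}\}\big).
\end{equation}
Let $v$ be the largest integer with $(2G(2A)^v)^{-r}\ge2\gamma$. If $v\le0$, then $\gamma\ge cG^{-r}$, and Eq.~\eqref{eq:coarse} is the claim. If $v\ge1$, then $\gamma\le G^{-r}$ and $v\asymp\blog(1/(\gamma G^r))$. Moreover $v\le\log D$, so $3v\lambda^G\le D/r$. Since $vA^v\le(2A)^v$, Lemmas~\ref{lem:sandwich} and~\ref{lem:fine} give $\fat_\gamma(\cH_d)\ge(Gv)^r\ge c\,\Psi_L(\gamma)$.

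\emph{Upper bound.} Let $\overline{\cH}_d$ be the closure of $\cH_d$ in the space of polynomials of degree $D$. By Lemma~\ref{lem:local}, it is enough to prove
\begin{equation}\label{eq:C}
\fC(\overline{\cH}_d,\eps)\le C\,\Psi_L(\eps)\qquad(0<\eps\le1).
\end{equation}
All networks vanish at the origin. Split the rest of the cube into $n2^n$ parts, according to the signs of the coordinates and the first index $i$ with $|x_i|=\|\vect{x}\|_\infty$. On one part, a monomial of degree $D$ equals $\pm\|\vect{x}\|_\infty^D\prod_{j\ne i}z_j^{\alpha_j}$, where $z_j=|x_j|/\|\vect{x}\|_\infty$ and the sign is constant. Lemma~\ref{lem:sandwich} and Eq.~\eqref{eq:sub} therefore give
\[
\fC(\overline{\cH}_d,\eps)\le n2^n\,\fC\big(\cM,\eps/(n2^n)\big),\qquad
\cM=\aconv\{\vect{z}^\alpha:\alpha\in\{0,\dots,D\}^r\}\text{ on }[0,1]^r .
\]
Now take $G=\lceil L\rceil+1$ and apply Lemma~\ref{lem:taylor} in each coordinate. Writing $\vect{s}(\vect{z})=(s(z_1),\dots,s(z_r))$, we obtain
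\[
\cM\subseteq\sum_{\vect{v}\in\{0,\dots,D\}^r}C2^{-|\vect{v}|}\prod_i\tau(z_i)^{v_i}\cdot(\cA_G\circ\vect{s}).
\]
Give the term $\vect{v}$ the fraction $3^{-r}(2/3)^{|\vect{v}|}$ of the allowed error. These fractions sum to at most $1$, so
\[
\fC(\overline{\cH}_d,\eps)\le C\sum_{j\ge0}(j+1)^{r-1}\,\fC(\cA_G,\eps_j),\qquad\eps_j=c\,\eps\,(4/3)^j .
\]
Let $j_0$ be the first index with $\eps_{j_0}\ge G^{-r}$. By Lemma~\ref{lem:gridupper} and the second inequality in Eq.~\eqref{eq:reg}, the sum is at most
\[
j_0^rG^r+C(j_0+1)^{r-1}\Psi_G(\eps_{j_0}).
\]
If $j_0=0$, this is $C\Psi_G(\eps_0)$. Otherwise $\Psi_G(\eps_{j_0})\le CG^r$ and $j_0\le C\blog(1/(\eps_0G^r))$, so it is again at most $C\Psi_G(\eps_0)$. As $\Psi_G(\eps_0)\asymp\Psi_L(\eps)$, Eq.~\eqref{eq:C} follows.
\end{proof}

\begin{remark}
The lower bound uses only parallel chains of width one, while the upper bound uses only the coefficient norm of the polynomial. So, for $\gamma\ge1/D$, all three classes in Lemma~\ref{lem:sandwich} have fat-shattering dimension of the same order. In particular, connections between different chains increase it by at most a factor depending on $n$.
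\end{remark}

The same function $\Psi_L$ determines the best accuracy that any algorithm can reach.

\begin{theorem}\label{thm:risk}
Let $n\ge3$ and $k,d\ge2$. For all $1\le m\le D^2$,
\[
\fM_m(\cH_d)\asymp
\begin{cases}
\dfrac{L^r}{m}\,\blog^{\,r}\!\big(m/L^{3r}\big), & L^{3r}\le m,\\[8pt]
m^{-2/3}\,\blog^{\,(2r-1)/3}\!\big(\min\{m,\ L^{3r}/m\}\big), & L^{3r}\ge m .
\end{cases}
\]
The upper bound holds for all $m$, and it is attained by least squares over $\overline{\cH}_d$.
\end{theorem}
\begin{proof}
By continuity, there is $\delta\in(0,1]$ with $m\delta^2=\Psi_L(\delta)$. We first check that $\delta^2$ has the stated order. If $w=1/(\delta L^r)\ge1$, the equation reads $m/L^{3r}=w^2\blog^{\,r}w$. Then $\blog w\asymp\blog(m/L^{3r})$, which gives the first expression. Otherwise $m\delta^3=u^{r-1/2}$ with $u=\blog\min\{1/\delta,\delta L^r\}$. Then $m\le CL^{3r}$ and $u\asymp\blog\min\{m,L^{3r}/m\}$, which gives the second. The two expressions are comparable when $m\asymp L^{3r}$.

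\emph{Lower bound.} Since $\Psi_L(\delta)\ge1$, we have $\delta\ge m^{-1/2}\ge1/D$. Theorem~\ref{thm:fat} supplies $N\ge cm\delta^2$ points shattered with margin $\delta$. Let $\vect{x}$ be uniform on these points and put $\eta=\frac14\min\{\delta,\sqrt{N/m}\}\asymp\delta$. For $\xi\in\{\pm1\}^N$, let the label $y\in\{\pm1\}$ have mean $\xi_i\eta$ at the $i$-th point. This regression function is realized in $\cH_d$, so the excess risk is the squared $L_2$ distance to it. If two sign vectors differ in one coordinate, the laws of the samples have relative entropy
\[
\frac mN\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3m\eta^2}{N}\le\frac3{16}.
\]
Assouad's lemma~\cite{tsybakov} now gives $\fM_m(\cH_d)\ge c\eta^2$.

\emph{Upper bound.} We use the offset argument of~\cite{liang}. Let $P_m$ be the empirical measure, and let $f^*$ and $\hat f$ minimize the population and empirical risks over the compact convex set $\overline{\cH}_d$. For $h\in\overline{\cH}_d-f^*$, put $g_h=(f^*+h-y)^2-(f^*-y)^2$. At $h=\hat f-f^*$, the two optimality conditions give $Pg_h\ge Ph^2$ and $P_mg_h\le-P_mh^2$. Hence
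\[
Pg_h\le2(P-P_m)g_h-Ph^2-P_mh^2 .
\]
Take the supremum over $h$, symmetrize, and apply the contraction inequality, which remains valid with an additive offset~\cite{meir}. As the loss is $4$-Lipschitz, the expected excess risk is at most
\[
2\,\E\sup_h\Big\{\frac8m\sum_i\xi_ih(\vect{x}_i)-P_mh^2\Big\}.
\]
Let $Z$ be the supremum of $\frac1m\sum_i\xi_ih(\vect{x}_i)$ over those $h$ with $P_mh^2\le\delta^2$. Every other $h$ can be scaled down into this set, so the supremum in the display is at most $8Z+16Z^2/\delta^2$. Conditionally on the inputs, Dudley's inequality, Lemma~\ref{lem:local}, and Eqs.~\eqref{eq:C} and~\eqref{eq:reg} give
\[
(\E Z^2)^{1/2}\le\frac C{\sqrt m}\int_0^\delta\sqrt{\Psi_L(\eps)\log(11\delta/\eps)}\,d\eps\le C\delta\sqrt{\Psi_L(\delta)/m}=C\delta^2 .
\]
The expected excess risk is therefore at most $C\delta^2$.
\end{proof}

\subsection{Depth-Independent Sample Complexity}
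Maximizing over the depth gives the best bounds that do not involve $d$.

\begin{corollary}\label{cor:free}
For $n\ge3$, $k\ge2$, $0<\gamma\le1$ and $m\ge1$,
\[
\sup_d\ \fat_\gamma(\cH_d)\asymp\frac{\blog^{\,n-3/2}(1/\gamma)}{\gamma},\qquad
\sup_d\ \fM_m(\cH_d)\asymp\frac{\blog^{\,(2n-3)/3}m}{m^{2/3}} .
\]
\end{corollary}
\begin{proof}
The first expression in Eq.~\eqref{eq:psi} is at most $C/\gamma$, and the first expression in Theorem~\ref{thm:risk} is at most $Cm^{-2/3}$. The second expressions are at most the claimed quantities, with equality for all large $d$. For large $d$, the conditions $\gamma\ge1/D$ and $m\le D^2$ also hold.
\end{proof}

\begin{remark}
The depth at which these suprema are reached can be read from the same formulas. As $m\to\infty$, the risk has the order of its supremum if $L\ge m^{\eta+1/(3r)}$ for some fixed $\eta>0$. It has smaller order if $L\le m^{o(1)+1/(3r)}$.
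\end{remark}

We end with the Rademacher complexity, on which the analysis of~\cite{pan} is based. Here the dependence on $n$ can also be made exact. For $D\le n$, the upper bound is the argument of~\cite{zhu} with a finer count.

\begin{theorem}\label{thm:rad}
Let $s=\min\{D,n\}$. With universal constants,
\[
\sup_{\vect{x}_1,\dots,\vect{x}_m}\Rad_m(\cH_d)\asymp\min\Big\{1,\ \sqrt{\frac{s\log(en/s)}{m}}\Big\}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sandwich}, for the upper bound it suffices to consider the signed monomials of degree $D$. They are bounded by $1$. If $D\le n$, there are at most $2(2en/D)^D$ of them, and Massart's finite class lemma applies. If $D>n$, note that $z^a$ is a distribution function on $[0,1]$. So $\prod_j|x_j|^{\alpha_j}$ is a mixture of the indicators $\one[\,|x_j|\ge t_j\text{ for all }j]$, which form a class of VC dimension at most $n$. Each signed monomial is such a mixture times one of $2^{n+1}$ fixed sign functions. For one sign function, the supremum of the Rademacher average has mean $O(\sqrt{n/m})$, and by bounded differences it is sub-Gaussian with variance proxy $1/m$. The maximum over the sign functions adds $O(\sqrt{n/m})$.

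For the lower bound, let $b=\lfloor s/2\rfloor$ and $h=\lfloor\log_2(n/b)\rfloor\ge1$. Label $b2^h$ of the coordinates by pairs $(g,S)$ with $g\in[b]$ and $S\subseteq[h]$. For $(g,i)\in[b]\times[h]$, let $\vect{x}_{g,i}$ be $0$ at the coordinates $(g,S)$ with $i\in S$, and $1$ elsewhere. Given sets $S_1,\dots,S_b$, let $\vect{w}$ put weight $1/b$ on each $(g,S_g)$. Then $(\vect{w}^\top\vect{x}_{g,i})^D$ equals $1$ if $i\notin S_g$, and it equals $(1-1/b)^D\le1/e$ otherwise. So $bh\asymp s\log(en/s)$ points are shattered with margin $1/4$. Spread the sample as evenly as possible over $\min\{bh,m\}$ of them and apply Khintchine's inequality at each point.
\end{proof}

\begin{remark}
The best depth-independent Rademacher bound is thus of order $\min\{1,\sqrt{n/m}\}$ times the output scale, with no product of norms. The dependence on $n$ cannot be dropped, since the complexity is bounded below when $n\ge2^m$. In particular, Eq.~\eqref{eq:pan} needs a dimension factor at $p=\infty$. (The estimate of $\E\|\sum_i\xi_i\vect{x}_i\|_p$ in the proof of~\cite[Lemma 4.2]{pan} requires $p\le2$.) For fixed $n$, the Rademacher complexity has order $m^{-1/2}$ at every depth, so it cannot reveal the growth found in Theorems~\ref{thm:fat} and~\ref{thm:risk}.
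\end{remark}

\section{Conclusion and Future Work}
We determined how the sample complexity of deep PNNs with $\ell_1$-bounded rows depends on depth. In fixed dimension $n$, it grows essentially like $d^{n-1}$ and then saturates at the level of the hull of anchored boxes in $n-1$ variables. Our results do not cover the other mixed norms of~\cite{pan}, and we do not claim that the bounds are tight for margins far below $1/D$. It would also be interesting to find the dependence on $n$ of the constants in Theorem~\ref{thm:fat}, which would connect the polynomial growth proved there with the exponential growth that Theorem~\ref{thm:rad} exhibits when $n\ge D$.

\begin{thebibliography}{99}
\bibitem{anthony} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{bilyk} D. Bilyk, S. Neumayer and T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495, 2026.
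\bibitem{blei} R. Blei, F. Gao and W. V. Li. Metric entropy of high dimensional distributions. \emph{Proc. Amer. Math. Soc.}, 135, 2007.
\bibitem{fang} B. Fang, A. Guntuboyina and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. \emph{Ann. Statist.}, 49, 2021.
\bibitem{gao} F. Gao, W. V. Li and J. Wellner. How many Laplace transforms of probability measures are there? \emph{Proc. Amer. Math. Soc.}, 138, 2010.
\bibitem{golowich} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{kileel} J. Kileel, M. Trager and J. Bruna. On the expressive power of deep polynomial neural networks. \emph{NeurIPS}, 2019.
\bibitem{lei} Y. Lei. Tusn\'ady's problem and online two-sample thinning. arXiv:2611.08455, 2026.
\bibitem{liang} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
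\bibitem{matousek} J. Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem{meir} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.}, 4, 2003.
\bibitem{mendelson} S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.}, 152, 2003.
\bibitem{nakhleh} J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
\bibitem{nikolov} A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. \emph{Mathematika}, 63, 2017.
\bibitem{pan} C. Pan and C. Zhang. On the study of sample complexity for polynomial neural networks. arXiv:2207.08896, 2022.
\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vardi} G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. \emph{NeurIPS}, 2022.
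\bibitem{wei} Z. Wei. Tight bounds for Tusn\'ady's problem in the plane. arXiv:2610.08130, 2026.
\bibitem{wengiel} N. Wengiel. Resolving Tusn\'ady's problem. arXiv:2611.06998, 2026.
\bibitem{zhu} Z. Zhu, F. Latorre, G. Chrysos and V. Cevher. Controlling the complexity and Lipschitz constant improves polynomial nets. \emph{ICLR}, 2022.
\end{thebibliography}

\section{Supplement}
Here we prove Theorem~\ref{thm:box}. The proof uses Haar functions and Riesz products in the manner of Roth and Hal\'asz (see~\cite{matousek}), with a second moment computation familiar from Kahane's multiplicative chaos. All function norms refer to Lebesgue measure on $[0,1)^r$.

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Let $\cA$ consist of the functions $\vect{x}\mapsto\int\one[\vect{x}\le\vect{t}]\,\phi(\vect{t})\,d\vect{t}$ with $\|\phi\|_1\le1$. The rounding step of Lemma~\ref{lem:gridupper} applies to $\cA$ as well. Using Lemma~\ref{lem:local} at the scales $\eps,2\eps,4\eps,\dots$, we recover the bound of~\cite{blei} on its $L_2$ covering numbers:
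\begin{equation}\label{eq:cover}
\log\operatorname{Cov}(\cA,\eps)\le C\eps^{-1}\blog^{\,r-1/2}(1/\eps).
\end{equation}

\emph{A random density.} Let $\ell$ be a large integer and let $\cD$ be the family of dyadic boxes of volume $2^{-\ell}$. There are $H=\binom{\ell+r-1}{r-1}$ shapes and $K=H2^\ell$ boxes. For $R=\prod_iI_i\in\cD$, let $h_R$ be the product of the Haar functions that equal $1$ on the left half of $I_i$ and $-1$ on the right half. Then
\[
T_R(\vect{t}):=2^\ell\int_{\vect{x}\le\vect{t}}h_R(\vect{x})\,d\vect{x}=\prod_i\frac{\operatorname{dist}(t_i,\R\setminus I_i)}{|I_i|}
\]
takes values in $[0,1]$, vanishes outside $R$, and satisfies $\int T_R^2=12^{-r}2^{-\ell}$. Let $\beta=\frac12(\ell+1)^{1-r/2}$. For independent uniform signs $\xi_R$, define
\[
\phi_\xi=\prod_{R\in\cD}(1+\beta\xi_RT_R)-1,\qquad
F_\xi(\vect{x})=\int\one[\vect{x}\le\vect{t}]\,\phi_\xi(\vect{t})\,d\vect{t},\qquad
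Y_R=2^\ell\!\int T_R\,\phi_\xi .
\]
The product is nonnegative with mean $1$, so $\E\|\phi_\xi\|_1\le2$. Also $\langle F_\xi,h_R\rangle=4^{-\ell}Y_R$ and $\E\,\xi_RY_R=12^{-r}\beta$.

To bound $\E Y_R^2$, take $\vect{t},\vect{t}'$ independent and uniform in $R$. Let $a_i$ be the number of leading binary digits shared by $t_i$ and $t_i'$. Then $j=\sum_ia_i-\ell$ is a sum of $r$ independent geometric variables with ratio $1/2$. A box of $\cD$ that contains both points is determined by its first $r-1$ side lengths $2^{-\ell_i}$, and $\max\{0,a_i-j\}\le\ell_i\le\min\{a_i,\ell\}$. So the number $\nu$ of such boxes is at most $(\min\{j,\ell\}+1)^{r-1}$, and $\beta^2\nu\le(j+1)/4$. Since $0\le\E_\xi\,\phi_\xi(\vect{t})\phi_\xi(\vect{t}')\le e^{\beta^2\nu}-1$ and $e^{1/4}<2$,
\[
\E Y_R^2\le\E\big(e^{\beta^2\nu}-1\big)\le\beta^2\,\E\big[(j+1)^{r-1}e^{(j+1)/4}\big]\le C\beta^2 .
\]

\emph{A separated family.} Let $Z_\xi=H^{-1/2}\sum_R\xi_Rh_R$, so that $\E\|Z_\xi\|_4^4\le3$. The variable $\langle F_\xi,Z_\xi\rangle=H^{-1/2}4^{-\ell}\sum_R\xi_RY_R$ has mean
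\[
\delta=12^{-r}\beta\sqrt H\,2^{-\ell}\asymp\sqrt\ell\,2^{-\ell}
\]
and second moment at most $C\delta^2$. By Cauchy--Schwarz, it exceeds $\delta/2$ with probability bounded below. By Markov's inequality, there is then a set $\Xi$ of sign vectors, of probability at least $c_0>0$, on which
\[
\langle F_\xi,Z_\xi\rangle\ge\delta/2,\qquad\|\phi_\xi\|_1\le C_1,\qquad\|Z_\xi\|_4\le C_1,\qquad\sum_RY_R^2\le C_1\beta^2K .
\]
For fixed $\xi\in\Xi$ and uniform $\xi'$, Hoeffding's inequality shows that $\langle F_\xi,Z_{\xi'}\rangle>\delta/4$ has probability at most $e^{-c_1K}$. We can therefore choose greedily at least $c_0e^{c_1K}$ vectors $\xi^1,\xi^2,\ldots\in\Xi$ with $\langle F_{\xi^i},Z_{\xi^j}\rangle\le\delta/4$ for $i<j$. Testing against $Z_{\xi^j}$ and using H\"older's inequality gives
\[
\|F_{\xi^j}-F_{\xi^i}\|_{4/3}\ge\delta/(4C_1)\qquad(i<j).
\]

\emph{From separation to shattering.} These functions lie in $C_1\cA$. By Eq.~\eqref{eq:cover}, for any $C_2\ge1$ this class is covered by $e^{CK/C_2}$ balls of $L_2$ radius $C_2\delta$. Fix $C_2$ large. Then, for large $\ell$, at least $e^{c_1K/2}$ of our functions lie in a single ball, with center $F_0$, say. Clip each difference $F_{\xi^i}-F_0$ to $[-C_3\delta,C_3\delta]$. The change $g$ satisfies $\int|g|^{4/3}\le(C_3\delta)^{-2/3}(C_2\delta)^2$, so $\|g\|_{4/3}\le\delta/(16C_1)$ for a large constant $C_3$. The clipped functions are thus $\delta/(8C_1)$-separated in $L_{4/3}$, and hence in $L_2$.

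Divide them by $C_3\delta$ and apply Theorem~\ref{thm:mv}. It follows that the clipped functions shatter at least $cK$ points with margin $c\delta$. The levels $b_i\pm c\delta$ that witness this lie in the clipping interval, so the unclipped differences shatter the same points with the same margin. Subtracting the fixed function $F_0$ does not affect shattering. Hence $\cA$ shatters at least $c\,\ell^{r-1}2^\ell$ points with margin $c\sqrt\ell\,2^{-\ell}$, for every $\ell\ge\ell_0(r)$.

Given $N$, take the least $\ell\ge\ell_0$ with $c\,\ell^{r-1}2^\ell\ge N$, and keep $N$ of the points. The margin is at least $c\,\blog^{\,r-1/2}(N)/N$. Replacing each coordinate by its rank moves the points into $[N]^r$, and it turns restrictions of members of $\cA$ into restrictions of members of $\cA_N$.
\end{proof}

\end{document}
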